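\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Layerwise Learning of Hierarchical Generative Models\\ with Arbitrary Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malach and Shalev-Shwartz proved that their hierarchical model of images can be learned one layer at a time, given exact gradients and provided that each latent class has its own pattern of correlation with the label. Later guarantees also assume that the classes are statistically separated. We remove this kind of assumption for almost all patch probabilities. Take any model of their type with at least two patches per class, multiply each patch probability by an independent random factor in $[1,1+\rho]$, and renormalize. We give a layerwise algorithm that learns, from unlabeled images, features from which every latent class can be read off linearly. Its running time is polynomial in the image size, the number of patches and $1/\rho$. Without the perturbation, the algorithm succeeds from a finite sample under a condition strictly weaker than the original one. A statistical query lower bound shows that some choices of probabilities remain hard.
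\end{abstract}

\section{Introduction}

Hierarchical generative models are among the few settings where the training of a network of unbounded depth can be analyzed. The known guarantees fall into three groups, according to what they assume about the latent classes. In the first, any two classes must correlate differently with the label. In the second, any two classes must have different distributions of neighbors. In the third, the transition matrices must have full rank. All three restrict the structure of the model: there are simple sets of patches that violate them whatever probabilities the patches are given. Moreover, in a model of depth $k$ with $d$ patches per class, the correlation with the label can be as small as $d^{-\Omega(k)}$, which is not inverse polynomial in the size of the problem.

This paper concerns the model of Malach and Shalev-Shwartz~\cite{MS}, whose main theorem belongs to the first group. We show that no restriction on the patches is needed beyond the disjointness that is part of their model. The idea is to stop trying to separate all the classes. For typical probabilities, two frequent classes can look alike only if each of them is essentially confined to a single patch. Such classes may be merged, as long as a max-pooled copy of the earlier features is passed on to the next layer.

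We obtain three results. First, for arbitrary patches whose probabilities are randomly perturbed by a relative amount $\rho$, the latent classes become linear functions of features learned in polynomial time without labels. To our knowledge, this is the first polynomial guarantee for this model that covers worst-case patch sets. Second, with no perturbation, the same algorithm works under a margin condition that is implied by the hypothesis of~\cite{MS}. It needs neither exact gradients nor uniform patch distributions, and the margin can exceed the correlation with the label by a factor $d^{\Omega(k)}$. Third, statistical query algorithms cannot efficiently learn all unperturbed models.

Our algorithm, like that of~\cite{MS}, alternates gradient descent with clustering, but its loss and architecture are different. The polynomials have high degree, and we make no claim about practical performance.

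\section{Related Work}

We discuss the three groups in turn, and then the tools that we borrow.

Following the models of Mossel~\cite{Mossel}, Malach and Shalev-Shwartz~\cite{MS} cluster patches by their correlation with the label. Cagnetta et al.~\cite{RHM} introduced the Random Hierarchy Model, in which the patches themselves are random, and predicted that about $d^k$ examples are needed by deep networks. Ren et al.~\cite{Ren} proved that layerwise gradient descent learns non-degenerate instances from $d^{(1+o(1))k}$ examples. For $n$ pixels and patch size $s$ this is $n^{(1+o(1))\log d/\log s}$, so the exponent grows with $d$. Our exponents are absolute constants.

The closest work is that of Korchinski, Favero and Wyart~\cite{KFW}, from which we take the idea of predicting neighboring latents instead of the label. For Random Hierarchy Models with $C$ classes per level, they recover the classes below the root from $\tilde O(Cd^3)$ examples, assuming that all patches are about equally frequent and all pairs of classes have separated context vectors. Where these assumptions hold, their bound is much better than ours. Our result for perturbed models needs neither assumption. Clustering by context is older in grammatical inference~\cite{CT,Clark}, where the guarantees also depend on a distinguishability parameter.

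Spectral methods for latent trees~\cite{MR}, and analyses of regression between conditionally independent views~\cite{Lee}, rely on rank conditions. Our perturbation creates no new patches, and in general it does not restore rank.

The perturbation is an instance of smoothed analysis~\cite{ST,KST}. Abstaining on inputs that a regression has not learned well comes from KWIK learning~\cite{SL,LLW}, and passing all earlier features forward is the design of DenseNet~\cite{Dense}. The lower bound adapts the encoding of parities in automata~\cite{Kearns} and the Fourier argument of~\cite{Blum}. What is new here is the description of the classes that can be confused, and the proof that pooling makes this confusion harmless at every depth.

\section{Generative Model}

\subsection{Formal Description}

Fix a depth $k\ge1$, a patch size $s\ge2$ and finite sets of classes $\C_0,\dots,\C_{k-1}$, and let $\C_k=\mathbb R$. Each $a\in\C_\kappa$, $\kappa<k$, has a distribution $\D_a$ whose support is a finite set of \emph{patches} $S_a\subseteq\C_{\kappa+1}^s$. The sets $S_a$ of one level are disjoint and contain at most $R$ patches in total. An example starts with a top image and a label $(x^{(0)},y)\in\C_0^m\times\{\pm1\}$, drawn from a distribution $\mathcal G_0$. The image $x^{(\kappa+1)}$ is obtained by replacing each entry $a$ of $x^{(\kappa)}$ with an independent draw from $\D_a$. The learner sees $y$ and the $n=ms^k$ pixels of $x^{(k)}$. In~\cite{MS}, the label is uniform and each $\D_a$ is uniform on $d$ patches, so $R=d\max_\kappa|\C_\kappa|$.

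A \emph{node} is a position in a level $\kappa<k$. Its \emph{block} is the tuple of pixels descending from it, and for $\kappa\ge1$ its \emph{slot} is its index in $[s]$ among its siblings. We consider only classes and blocks of positive probability. Two facts are used throughout. By disjointness, a block determines its class. Also, given $x^{(\kappa)}$ and $y$, the blocks of level $\kappa$ are independent, each with a law that depends only on its class.

A \emph{random node} of a level is a uniform position in a fresh example. Let $f(c)$ be the probability that it has class $c$. The frequency of a patch $p\in S_a$ is $\mu(p)=f(a)\D_a(p)$. Writing $\#_c(q)$ for the number of occurrences of $c$ in $q$, define
\[
\nu(c)=\sum_q\mu(q)\#_c(q)=sf(c),\qquad \out(c,p)=\sum_{q\ne p}\mu(q)\#_c(q).
\]
For slots $j\ne j'$, let
\[
g_c(j,j',b)=\mu\{q:q_j=c,\ q_{j'}=b\}/\nu(c).
\]
This is the probability that a random node of class $c$ is in slot $j$ and has a sibling of class $b$ in slot $j'$. Let $u_c(i)=\E[y\one\{\text{position}=i\}\mid\text{class }c]$.

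The hypothesis of~\cite{MS} concerns the vectors $v_c=(-\E[y\one\{x^{(\kappa)}_i=c\}])_i$. Let $\lambda$ be their smallest norm and $\theta$ the smallest angle between two of them on the same level. We take that hypothesis to be $\theta,\lambda>0$.\footnote{It is stated in~\cite{MS} as linear independence of the $v_c$. For a uniform label these vectors sum to zero, but the proof there uses only $\theta,\lambda>0$.} We write $\theta_0,\lambda_0$ for the same quantities on level $0$ alone.

\begin{definition}
For $\rho\in(0,1]$, the \emph{$\rho$-perturbation} of a model with patch distributions $\bar\D_a$ has the same $\mathcal G_0$ and the same patches, and
\[
\D_a(p)=\frac{w_p\bar\D_a(p)}{\sum_{q\in S_a}w_q\bar\D_a(q)},
\]
where the $w_p$ are independent and uniform in $[1,1+\rho]$. They are drawn once, separately for each level, and are not shown to the learner.
\end{definition}

\subsection{Two Examples}\label{sec:examples}

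\paragraph{Sums.} Let $s=2$, let $d$ be even, and let the classes of each level be $\mathbb Z_{d+1}$. Let $\D_a$ be uniform on $\{(b,b'):b+b'=a,\ b\ne b'\}$, and suppose that the label and each top class are uniform. A child of $a$ is uniform on $\mathbb Z_{d+1}\setminus\{a/2\}$. Since $\sum_av_a=0$, each entry of $v_c$ is $-1/d$ times an entry of $v_{2c}$ one level up, and so $\lambda\le\sqrt n\,d^{1-k}$. In contrast, $g_c(1,2,c)=0$ and $g_{c'}(1,2,c)=1/(2d)$ for all $c'\ne c$, at every depth.

\paragraph{Stars.} Suppose that $S_a=\{(c_{a,1},*),(c_{a,2},*)\}$ for every class $a$ of some level, where the $c_{a,i}$ are distinct classes and $*$ is one more class. For any probabilities, $v_{c_{a,1}}$ and $v_{c_{a,2}}$ are parallel, all the $c_{a,i}$ have the same sibling statistics, and the transition to the second child has rank one. Merging the classes with equal sibling statistics erases all information about $a$.

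\section{Algorithm}

A layerwise method has to merge blocks, since otherwise the number of distinct symbols is raised to the power $s$ at every level. The second example shows that merging can destroy information. We therefore describe a node both by the tuple of clusters of its children and by a pooled copy of their features. The pooled copy increases the dimension only additively.

\subsection{Algorithm Description}

The algorithm is given $m,s,k,R$ and two integers $\Lambda$ and $1/\gamma$. It sets
\[
D=kR,\quad \beta=\Lambda^{-3},\quad \eta=\Lambda^{-1},\quad T=\Lambda^{17}\gamma^{-2},\quad N=\Lambda^{19}\gamma^{-2}.
\]
For $\kappa=k-1,\dots,0$ it builds a map $\phi_\kappa$ from blocks to binary vectors of dimension at most $D$, shared by all positions. The value $0$ means abstention, and a node is \emph{live} if $\phi_\kappa\ne0$. Running time counts arithmetic operations and comparisons.

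\subsubsection{Encoding}

The \emph{word} of a node of level $k-1$ is its patch of pixels. On the other levels, the word is the tuple of cells that the clustering step assigned to its children. It is undefined if some child was not accepted by that step. We draw $N$ random nodes, and form a \emph{dictionary} of the words that appear in at least a $2R\beta$ fraction of them. (If there are more than $R$ such words, we halt.) If the word $\sigma$ of a node is in the dictionary, then
\[
\phi_\kappa=\Big(e_\sigma,\ \max_{j\in[s]}\phi_{\kappa+1}(\text{child }j)\Big),
\]
where $e_\sigma$ is a one-hot vector, the maximum is coordinatewise, and the second part is absent on level $k-1$. Otherwise $\phi_\kappa=0$.

\subsubsection{Gradient Descent}

The \emph{target} of a node in position $i$ is
\[
\psi=\Big(ye_i,\ \big(\one\{\text{slot}=j\}\,\phi_\kappa(\text{sibling in slot }j')\big)_{j\ne j'}\Big),
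\]
with the second part absent on level $0$. Thus $\norm\psi^2\le sD$ and $\dim\psi\le n^2D$. We draw $N$ new random nodes and write $\hat\E$ for the average over them. We train a $1\times1$ convolution $K$, starting from $0$, by $T$ steps of gradient descent with step size $\eta$ on $\frac12\hat\E\norm{K\phi_\kappa-\psi}^2$. The result is
\begin{equation}\label{eq:gd}
K=\hat\E[\psi\phi_\kappa^\top]\,G,\qquad G=\eta\sum_{t=0}^{T-1}(I-\eta\hS)^t,\qquad \hS=\hat\E[\phi_\kappa\phi_\kappa^\top].
\end{equation}

\subsubsection{Clustering}

A live node is \emph{accepted} if $\phi_\kappa^\top G\phi_\kappa\le\Lambda^2$. We draw $\omega$ uniformly from $[0,1)$ and assign each accepted node to $\cell(K\phi_\kappa)$, where
\[
\cell(z)=\big(\lfloor z_l/(\gamma\beta)+\omega\rfloor\big)_l.
\]
Acceptance and the cell depend only on the block. An image is accepted if all its nodes are.

\subsubsection{Complete Algorithm}

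\begin{algorithm}[h]
\caption{Layerwise Prediction with Pooling}\label{alg}
\begin{algorithmic}
\FOR{$\kappa=k-1,\dots,0$}
\STATE build the dictionary and $\phi_\kappa$ from $N$ fresh examples
\STATE train $K$ on $N$ fresh examples and compute $G$
\STATE draw $\omega$, and define the accepted blocks and their cells
\ENDFOR
\STATE draw fresh labeled examples and keep the accepted ones
\STATE train a classifier on their top nodes, as specified in Section~\ref{sec:top}
\STATE return this classifier, with prediction $+1$ on images that are not accepted
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first define the margin condition and state what is needed of the top level. We then analyze one layer, and finally the whole network. The proofs are in the appendices.

\subsection{Assumptions}

\subsubsection{The Margin Condition}

\begin{definition}
Let $1\le\kappa<k$, let $p\in\C_\kappa^s$ be a patch, let $c$ occur in $p$, and let $c'\in\C_\kappa\setminus\{c\}$. The triple $(p,c,c')$ is \emph{$\beta$-relevant} if $\mu(p)$, $\out(c,p)$ and $\nu(c')$ are all at least $\beta$. The model has \emph{$(\beta,\epsilon)$-margin $\gamma$} if every such triple satisfies at least one of the following:
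\begin{enumerate}
\item $\norm{u_c-u_{c'}}_\infty\ge\gamma$;
\item $|g_c(j,j',b)-g_{c'}(j,j',b)|\ge\gamma$ for some $j\ne j'$ and some class $b$ that occurs in $p$ or has $f(b)>\epsilon$.
\end{enumerate}
\end{definition}

Nothing is required of rare classes, or of two classes that each occur in a single patch. In Section~\ref{sec:examples}, the first example has margin $1/(2d)$. In the second, a relevant triple must have $c=*$, and then $g_c(1,2,*)=0$ while $g_{c'}(1,2,*)=1$.

\subsubsection{The Top Level}\label{sec:top}

No assumption on $\mathcal G_0$ is needed to learn the features. To predict the label we assume one of the following.
\begin{description}
\item[(T1)] The label is a linear threshold function of the one-hot encoding of $x^{(0)}$. The final classifier is then a halfspace in the $m$ vectors $\phi_0$, found by linear programming.
\item[(T2)] We have $\theta_0,\lambda_0>0$, and a polynomial time algorithm CLS reaches error $\epsilon$ with probability $1-\delta$ from $N_0$ examples of $\mathcal G_0$, under any renaming of the classes. We then run CLS on the cells of the top nodes.
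\end{description}
Condition (T1) is automatic when $m=1$ and the root determines the label. The existence of CLS is assumed in~\cite{MS} too, where the classes are likewise recovered only up to renaming.

\subsection{A Single Layer}

The following invariant replaces the requirement that clusters coincide with classes.

\begin{definition}
A binary feature map is \emph{sound} if some of its coordinates can be designated as \emph{markers}, each of one class, so that on every live block exactly one marker equals $1$, and it is a marker of the class of that block.
\end{definition}

On live blocks, the one-hot encoding of the class is then a linear function of the features. The learner does not need to know which coordinates are markers. Let $\bar\psi_c=\E[\psi\mid\text{class }c]$ and $\tau=1/(12\Lambda^2)$.

\begin{theorem}\label{thm:layer}
Suppose that $\phi_\kappa$ is sound, $\Lambda\ge256sD$ and $2R\dim\psi\le\Lambda^2$. With probability at least $1-3/\Lambda$ over the gradient descent and clustering steps:
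\begin{enumerate}
\item a random node is live but not accepted with probability at most $1/\Lambda$;
\item every accepted block of class $c$ is assigned to $\cell(\bar\psi_c)$;
\item if class $c$ has an accepted block, then a random node is live and of class $c$ with probability at least $\tau$.
\end{enumerate}
\end{theorem}

Soundness makes the regression exactly linear, and the acceptance test turns a bound on its average error into a bound on each accepted block. Items 2 and 3 have no exceptional inputs. This is what allows the same precision to be used on all levels: losing a polynomial factor per level would bring back a bound of the form $d^{O(k)}$.

\subsection{Full Network Training}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\epsilon,\delta\in(0,\frac14]$ and assume (T1) or (T2). Put $\epsilon_0=\epsilon$ under (T1) and $\epsilon_0=\min\{\epsilon,\delta/N_0\}$ under (T2), and let $\Lambda=\lceil16nkR/(\epsilon_0\delta)\rceil$. Suppose that one of the following holds.
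\begin{enumerate}
\item[(a)] The model has $(\Lambda^{-3},\epsilon_0)$-margin $\gamma_*>0$.
\item[(b)] We have $\theta,\lambda>0$. In this case put $\gamma_*=\theta\lambda/(4n^{3/2})$.
\item[(c)] The model is the $\rho$-perturbation of an arbitrary model with $\bar\D_a(p)\le\frac12$ for all $a,p$. In this case put $\gamma_*=\rho^2\Lambda^{-32}$.
\end{enumerate}
Under (T2), decrease $\gamma_*$ if necessary to $\theta_0\lambda_0/(4n^{3/2})$. Let $1/\gamma=\max\{\Lambda,\lceil1/\gamma_*\rceil\}$. Then, with probability at least $1-4\delta$, Algorithm~\ref{alg} returns a classifier with error at most $2\epsilon$. Apart from the final classifier, it uses $2k\Lambda^{19}\gamma^{-2}$ examples and time $\poly(\Lambda/\gamma)$.

In case (c) the probability includes the perturbation. Under (c) and (T1), the total time is $\poly(n,R,1/\rho,1/\epsilon,1/\delta)$, and only $O\big((mkR\log\frac1\epsilon+\log\frac1\delta)/\epsilon\big)$ examples need labels.
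\end{theorem}

Case (b) with (T2) covers the setting of Theorem 2 of~\cite{MS}, now with a finite sample. Case (c) applies to the perturbation of every model of~\cite{MS} with $d\ge2$. The theorem rests on two lemmas. The first is the guarantee on the features.

\begin{lemma}\label{lem:features}
Let $\epsilon_0,\delta\in(0,\frac14]$, $\Lambda\ge16nkR/(\epsilon_0\delta)$ and $\gamma\le1/\Lambda$, and suppose that the model has $(\beta,\epsilon_0)$-margin $\gamma$. With probability at least $1-\delta$, all the maps $\phi_\kappa$ are sound, the conclusions of Theorem~\ref{thm:layer} hold on every level, and a new image is accepted with probability at least $1-\epsilon_0$.
\end{lemma}

The reason is that all confusion has the form seen in the star example. The patch of a live node contains at most one class that shares its cell with another class. If there is such a class, it determines the patch, and its marker survives the pooling. If there is none, the word determines the patch.

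The second lemma says that the margin condition holds for typical probabilities, whatever the patches are.

\begin{lemma}\label{lem:smooth}
Let $\beta,\delta\in(0,1]$ and $\gamma\le\big(\frac{\rho\delta}{30kR^2}\big)^2\beta^7s^{-11}$, and suppose that $\bar\D_a(p)\le\frac12$ for all $a,p$. With probability at least $1-\delta$, every $\beta$-relevant triple $(p,c,c')$ of the $\rho$-perturbation has $|g_c(j,j',p_{j'})-g_{c'}(j,j',p_{j'})|>\gamma$ for some $j\ne j'$.
\end{lemma}

When there are no rare patches and every class is reused, the number of examples is polynomial in the depth $k$ rather than in $n=ms^k$. No separation is assumed here either.

\begin{corollary}\label{cor}
Consider a model with $\bar\D_a(p)\le\frac12$ for all $a,p$, in which every patch has frequency at least $\mu_0$ and every class of levels $1,\dots,k-1$ occurs in at least two patches. Let $\rho\le1/k$. From $\poly(s,k,R,1/\mu_0,1/\rho,1/\delta)$ unlabeled images of its $\rho$-perturbation, one can learn in polynomial time, with probability $1-2\delta$, sound feature maps for which every block is live.
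\end{corollary}

\section{A Lower Bound}

A statistical query of tolerance $\xi$ returns $\E F(x,y)$ up to an additive error $\xi$, for a chosen function $F$ with values in $[-1,1]$. This includes bounded population gradients computed to precision $\xi$.

\begin{theorem}\label{thm:lower}
For $n=2^k$ there are $2^{n/2}$ models with uniform patch distributions, $m=1$, $s=d=2$ and $R=2n$, all satisfying (T1), with the following property. Let $\rho\in[0,1]$ and $\xi>0$ satisfy $\xi\ge n\rho$, and perturb each model by any weights in $[1,1+\rho]$. For every deterministic algorithm making $Q$ queries of tolerance $\xi$, there are valid answers under which its error is at least $(1-\xi)/2$ on all but $4(Q+1)/\xi^2$ of the models.
\end{theorem}

\begin{proof}
The classes of level $\kappa$ are the pairs $(i,b)\in[2^\kappa]\times\{\pm1\}$, and the root is $(1,y)$ with $y$ uniform. For $\kappa<k-1$, the patches of $(i,b)$ are $((2i-1,b_1),(2i,b_2))$ with $b_1b_2=b$. The models are indexed by $J\in\{1,2\}^{n/2}$: on level $k-1$, the patches of $(i,b)$ are the pixel pairs $(ib_1,ib_2)$ with $b_{J_i}=b$. Before the perturbation, the signs of the pixels are uniform and $y$ is the product of the signs selected by $J$.

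Answer each query $F$ by its expectation under uniform signs and an independent uniform label. In the unperturbed model $J$, the true value differs from this by the Fourier coefficient of $(F(x,1)-F(x,-1))/2$ at the parity $J$. By Parseval's identity, at most $4/\xi^2$ coefficients exceed $\xi/2$ in absolute value. The perturbation changes each of the $n-1$ patch choices by at most $\rho/4$ in total variation, so it changes $\E F$ by at most $\xi/2$. Thus each answer is valid for all but $4/\xi^2$ models. Finally, apply the same bound to $F=y\hat y(x)$, where $\hat y$ is the output.
\end{proof}

Taking $\rho=0$ shows that the unperturbed family requires exponentially many queries or exponentially small tolerance. For $\rho>0$, subexponentially many queries need a tolerance below $\max\{n\rho,2^{-\Omega(n)}\}$.

This family also separates case (c) from case (b). After the perturbation, the conditional mean of a child's bit given its parent lies in $[-\rho/2,\rho/2]$, so $\lambda\le(\rho/2)^{k-1}$. For $\rho=1/n$ we get $1/\lambda\ge n^{\log_2n-1}$, while Theorem~\ref{thm:main}(c) gives time polynomial in $n$.

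\begin{thebibliography}{99}
\bibitem{Blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem{RHM} F. Cagnetta, L. Petrini, U. Tomasini, A. Favero, and M. Wyart. How deep neural networks learn compositional data: The random hierarchy model. \emph{Phys. Rev. X}, 14, 2024.
\bibitem{Clark} A. Clark. PAC-learning unambiguous NTS languages. In \emph{ICGI}, 2006.
\bibitem{CT} A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. \emph{JMLR}, 5, 2004.
\bibitem{Dense} G. Huang, Z. Liu, L. van der Maaten, and K. Weinberger. Densely connected convolutional networks. In \emph{CVPR}, 2017.
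\bibitem{KST} A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In \emph{FOCS}, 2009.
\bibitem{Kearns} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In \emph{STOC}, 1994.
\bibitem{KFW} D. Korchinski, A. Favero, and M. Wyart. Learn from your own latents and not from tokens: A sample-complexity theory. arXiv:2605.27734, 2026.
\bibitem{Lee} J. Lee, Q. Lei, N. Saunshi, and J. Zhuo. Predicting what you already know helps: Provable self-supervised learning. In \emph{NeurIPS}, 2021.
\bibitem{LLW} L. Li, M. Littman, and T. Walsh. Knows what it knows: A framework for self-aware learning. In \emph{ICML}, 2008.
\bibitem{MS} E. Malach and S. Shalev-Shwartz. A provably correct algorithm for deep learning that actually works. arXiv:1803.09522, 2018.
\bibitem{Mossel} E. Mossel. Deep learning and hierarchal generative models. arXiv:1612.09057, 2016.
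\bibitem{MR} E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{Ann. Appl. Probab.}, 16, 2006.
\bibitem{Ren} Y. Ren, Y. Dandi, F. Krzakala, and J. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
\bibitem{ST} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.
\bibitem{SL} A. Strehl and M. Littman. Online linear regression and its application to model-based reinforcement learning. In \emph{NIPS}, 2007.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:layer}}

Write $\phi=\phi_\kappa$, $\Sigma=\E\phi\phi^\top$ and $\alpha=1/(\eta T)=\gamma^2\Lambda^{-16}$, so that $N=\Lambda^3/\alpha$. Let $M$ be the $T$-th power of $I-\eta\hS$. Since $0\preceq\eta\hS\preceq I$, the commuting positive semidefinite matrices $M,G,\hS$ satisfy
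\begin{equation}\label{eq:matrices}
\hS G=I-M,\qquad M^2\preceq M\preceq\alpha G\preceq I,\qquad G\hS G\preceq G.
\end{equation}
In particular, every accepted block has
\begin{equation}\label{eq:acc}
\norm{G^{1/2}\phi}\le\Lambda,\qquad \norm{M\phi}\le\sqrt\alpha\,\Lambda.
\end{equation}

\paragraph{The covariance.} The vector $z=(\Sigma+\alpha I)^{-1/2}\phi$ has $\norm z^2\le D/\alpha$ and $\E\norm z^2\le D$. Hence
\[
\E\norm{\hat\E zz^\top-\E zz^\top}_F^2\le\E\norm z^4/N\le D^2/\Lambda^3.
\]
By Markov's inequality this norm is at most $\frac12$, except with probability $4D^2/\Lambda^3\le1/\Lambda$. In that case $\pm(\hS-\Sigma)\preceq\frac12(\Sigma+\alpha I)$, that is,
\begin{equation}\label{eq:cov}
\Sigma\preceq2\hS+\alpha I,\qquad 2\hS\preceq3\Sigma+\alpha I.
\end{equation}

\paragraph{Item 1.} By \eqref{eq:matrices} and \eqref{eq:cov}, a random node has $\E\phi^\top G\phi=\tr(\Sigma G)\le3D$. It therefore fails the test with probability at most $3D/\Lambda^2\le1/\Lambda$.

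\paragraph{Item 2.} Given its class $c$, the block of a random node is independent of the position, the label and the other blocks. So $\E[\psi\mid\text{block}]=\bar\psi_c$. Let $K_*$ have column $\bar\psi_c$ at each marker of $c$, and zero columns elsewhere. By soundness, $K_*\phi=\bar\psi_c$ on live blocks of class $c$. Also $\norm{K_*}\le\sqrt s\,D\le\Lambda/2$. With $Z=\hat\E[(\psi-K_*\phi)\phi^\top]$, equation \eqref{eq:gd} gives
\[
K-K_*=-K_*M+ZG.
\]
Condition on the $N$ training blocks, which fixes $G$. The terms of $Z$ from blocks that are not live vanish. For the others, the vectors $\psi-K_*\phi$ are independent and centered, with expected squared norm at most $sD$. Thus
\[
\E\norm{ZG^{1/2}}_F^2\le\frac{sD}N\tr(\hS G)\le\frac{sD^2}N\le\frac\alpha{4\Lambda},
\]
and $\norm{ZG^{1/2}}\le\sqrt\alpha/2$ except with probability $1/\Lambda$. By \eqref{eq:acc}, every accepted block of class $c$ then satisfies
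\[
\norm{K\phi-\bar\psi_c}\le\tfrac12\sqrt\alpha\,\Lambda^2+\tfrac12\sqrt\alpha\,\Lambda\le\gamma\Lambda^{-6}.
\]
The grid has width $\gamma\Lambda^{-3}$. A given coordinate of a given $\bar\psi_c$ lies within $\gamma\Lambda^{-6}$ of a grid point with probability at most $2\Lambda^{-3}$. There are at most $R$ classes, so except with probability $2R\dim\psi/\Lambda^3\le1/\Lambda$ this happens for no class and no coordinate. Item 2 follows.

\paragraph{Item 3.} Let $\chi$ be the indicator vector of the markers of $c$. For an accepted block of class $c$,
\[
1=\chi^\top\phi=\chi^\top M\phi+\chi^\top\hS G\phi\le\sqrt{D\alpha}\,\Lambda+\Lambda\,(\chi^\top\hS\chi)^{1/2},
\]
by Cauchy--Schwarz, \eqref{eq:matrices} and \eqref{eq:acc}. The first term is at most $\frac12$, so $\chi^\top\hS\chi\ge1/(4\Lambda^2)$. By soundness and \eqref{eq:cov},
\[
P(\text{live and of class }c)=\chi^\top\Sigma\chi\ge\frac13\Big(\frac1{2\Lambda^2}-\alpha D\Big)\ge\tau.
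\]
We have excluded three events, each of probability at most $1/\Lambda$. \qed

\section{Proof of Lemma~\ref{lem:features}}\label{app:features}

We have $\Lambda\ge256nD$. This gives the numerical hypotheses of Theorem~\ref{thm:layer}, as well as $\tau\ge4\beta$ and $\gamma\le1/(4s)$. We proceed from level $k-1$ to level $0$. On each level we exclude the failure of Theorem~\ref{thm:layer} and one further event of probability $1/\Lambda$, for a total of $4k/\Lambda\le\delta$. The map $\phi_{k-1}$ is sound, since a patch of pixels determines its class.

\paragraph{The dictionary.} The word of a node, when defined, is a function of its patch. This is clear on level $k-1$, and otherwise follows from item 2 of Theorem~\ref{thm:layer} for the children. So there are at most $R$ words. The vector of their empirical frequencies has mean squared error at most $1/N$. Except with probability $1/(N\beta^2)\le1/\Lambda$, all of them are therefore accurate to within $\beta$. Then each word in the dictionary has probability at least $R\beta$, and the omitted words have total probability at most $3R^2\beta\le1/\Lambda$.

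\paragraph{Acceptance.} Suppose that levels $k-1,\dots,\kappa$ have been trained successfully. If some node on these levels is not accepted, take a deepest one. Its word is defined, so either the word was omitted or the node is live and fails the test. For a random node of any one level, this has probability at most $2/\Lambda$. There are fewer than $n$ nodes, so
\begin{equation}\label{eq:reject}
P(\text{some node of a level}\ge\kappa\text{ is not accepted})\le2n/\Lambda\le\epsilon_0.
\end{equation}
It remains to prove that $\phi_{\kappa-1}$ is sound when $\kappa\ge1$.

\paragraph{Classes in the same cell.} Let $H\subseteq\C_\kappa$ be the set of classes that have an accepted block. By \eqref{eq:reject}, it contains every $b$ with $f(b)>\epsilon_0$. By item 3, each $b\in H$ has $\nu(b)\ge s\tau$ and $P(\text{live}\mid\text{class }b)\ge\tau$.

Call distinct $c,c'\in H$ \emph{twins} if $\cell(\bar\psi_c)=\cell(\bar\psi_{c'})$. Twins satisfy $\norm{\bar\psi_c-\bar\psi_{c'}}_\infty<\gamma\beta$. The first part of $\bar\psi_c$ is $u_c$. In the part indexed by $(j,j')$, the sum of the coordinates at the markers of $b$ is
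\[
g_c(j,j',b)\,P(\text{live}\mid\text{class }b),
\]
by soundness and the conditional independence of the blocks. Since $D\beta/\tau<1$, twins satisfy
\begin{equation}\label{eq:twins}
\norm{u_c-u_{c'}}_\infty<\gamma,\qquad |g_c(j,j',b)-g_{c'}(j,j',b)|<\gamma\quad(j\ne j',\ b\in H).
\end{equation}
Call a patch $p$ \emph{common} if $p\in H^s$ and $\mu(p)\ge\beta$.

\begin{lemma}\label{lem:star}
Let $p$ be common, and let $c=p_j$ have a twin $c'$. Then:
\begin{enumerate}
\item[(i)] $c$ occurs in no other common patch, and only once in $p$;
\item[(ii)] the tuple $p'$ obtained by replacing $p_j$ with $c'$ is a common patch;
\item[(iii)] no other entry of $p$ has a twin.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:twins} and the margin condition, $(p,c,c')$ is not $\beta$-relevant. As $\mu(p)\ge\beta$ and $\nu(c')\ge s\tau\ge\beta$, we must have $\out(c,p)<\beta$. Hence $c$ occurs in no other common patch.

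Suppose that also $p_{j'}=c$ for some $j'\ne j$. Since $\nu(c)\le s\mu(p)+\beta\le(s+1)\mu(p)$,
\[
g_c(j,j',c)\ge\frac1{s+1}\ge\frac2{3s},\qquad g_{c'}(j,j',c)\le\frac{\out(c,p)}{\nu(c')}\le\frac1{4s}.
\]
The difference exceeds $1/(4s)\ge\gamma$, contradicting \eqref{eq:twins}. This proves (i).

Now $\nu(c)=\mu(p)+\out(c,p)$. For every $j'\ne j$ we get $g_c(j,j',p_{j'})\ge1-\beta/(s\tau)\ge1-1/(4s)$, and so $g_{c'}(j,j',p_{j'})\ge1-1/(2s)$. By a union bound over $j'$, with probability at least $\frac12$ a random node of class $c'$ is in slot $j$ and all its siblings agree with $p$. Thus $\mu(p')\ge\nu(c')/2\ge\beta$, which is (ii).

Every other entry of $p$ occurs in the two common patches $p$ and $p'$. By (i) it has no twin.
\end{proof}

\paragraph{Live nodes have common patches.} Take a live node of level $\kappa-1$, with patch $q$ and word $\sigma$. Its children are accepted, so $q\in H^s$. The word $\sigma$ has probability at least $R\beta$ and arises from at most $R$ patches, all in $H^s$. One of these, say $p$, is therefore common. In each slot, the entries of $p$ and $q$ are equal or twins. By Lemma~\ref{lem:star}(iii) they differ in at most one slot, and by (ii) $q$ is common.

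\paragraph{The new markers.} For each common patch $p\in S_a$ we designate markers of $a$ as follows.
\begin{itemize}
\item If no entry of $p$ has a twin, then $p$ is the only patch in $H^s$ with its word. We designate the coordinate of this word, if it is in the dictionary.
\item Otherwise exactly one entry $c$ of $p$ has a twin. We designate the pooled copies of the markers of $c$.
\end{itemize}
By Lemma~\ref{lem:star}(i), no coordinate is designated by two patches.

Consider a live node with patch $q$. Its children are live, so a pooled copy of a marker of $c$ can equal $1$ only if some child has class $c$. If no entry of $q$ has a twin, then all designated pooled coordinates are $0$, and the coordinate of the word is the marker designated by $q$. If an entry $c$ has a twin, then the coordinate of the word is not a marker. Exactly one child has a class with a twin, and exactly one marker equals $1$ on that child. Its pooled copy was designated by $q$. In both cases exactly one marker equals $1$, and it marks the class of the node. So $\phi_{\kappa-1}$ is sound. \qed

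\section{Proof of Lemma~\ref{lem:smooth}}

Fix a patch $p\in S_a$, a class $c$ in $p$, and $c'\ne c$. There are at most $ksR^2$ such triples. Condition on all the weights except $w_p$. This fixes the class frequencies on the level of $a$. With $t=1-\D_a(p)$, the patch frequencies on the level of $p$ are
\[
\mu_t=\mu_{\mathrm{rest}}+f(a)\big((1-t)\one_p+tQ\big),
\]
where $\one_p$ is the point mass at $p$, $\mu_{\mathrm{rest}}$ is a fixed measure outside $S_a$, and $Q$ is a fixed distribution on $S_a\setminus\{p\}$. We use this formula for all real $t$. For $t\in[0,1]$ it gives a probability distribution.

Let $B$ be the set of $t\in[0,1]$ for which, under $\mu_t$, the triple is $\beta$-relevant and $|g_c(j,j',p_{j'})-g_{c'}(j,j',p_{j'})|\le\gamma$ for all $j\ne j'$. This set is closed, and we may assume that it contains a point $t_0$. We bound its Lebesgue measure $|B|$ using a quadratic that is small on $B$ and large at another point.

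\paragraph{A quadratic that is small on $B$.} For $e\in\{c,c'\}$ and a patch $q$, let
\[
\zeta_e(q)=\sum_{j:\,p_j=c}\one\{q_j=e\}\cdot\frac1{s-1}\sum_{j'\ne j}\one\{q_{j'}=p_{j'}\}.
\]
Then $\zeta_c(p)=\#_c(p)$ and $\zeta_{c'}(p)=0$. If $q\ne p$ and $q_j=p_j$, the two patches differ in some other slot. Therefore
\begin{equation}\label{eq:score}
\zeta_c(q)\le(1-1/s)\min\{\#_c(p),\#_c(q)\}\qquad(q\ne p).
\end{equation}
Let $A(t),A'(t),V(t),V'(t)$ be the sums of $\zeta_c,\zeta_{c'},\#_c,\#_{c'}$ against $\mu_t$. These functions are affine, so $F=AV'-A'V$ has degree at most two. On $B$ we have $V,V'\in[\beta,s]$ and
\[
\Big|\frac AV-\frac{A'}{V'}\Big|=\Big|\sum_{j:\,p_j=c}\frac1{s-1}\sum_{j'\ne j}(g_c-g_{c'})(j,j',p_{j'})\Big|\le s\gamma.
\]
Hence $|F|\le s^3\gamma$ on $B$.

\paragraph{A point where it is large.} Relevance at $t_0$ gives $f(a)\ge\beta$, so by \eqref{eq:score} the slope of $A$ is at most $-\beta/s$. Since $A(0)\le s$ and $A(1)\ge0$, the function $A$ has a root $t_*\in[1,s^2/\beta]$.

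At $t_0$, \eqref{eq:score} gives $V-A\ge\out(c,p)/s\ge\beta/s$. Also $A/V\ge\beta/s$ there, and since $s\gamma\le\beta/(2s)$, we get $A'\ge\beta^2/(2s)$. The patch $p$ contributes nothing to $A'$ or to $V-A$, and every other patch has a nonnegative coefficient in both. So both functions are nondecreasing in $t$. As $t_*\ge t_0$,
\[
|F(t_*)|=A'(t_*)\,\big(V(t_*)-A(t_*)\big)\ge\frac{\beta^3}{2s^2}.
\]

\paragraph{Interpolation.} If $|B|>0$, then $B$ contains three points at mutual distances at least $|B|/2$: its minimum, its maximum and its smallest median. Each is within $s^2/\beta$ of $t_*$. Lagrange interpolation at these points gives
\[
\frac{\beta^3}{2s^2}\le|F(t_*)|\le3s^3\gamma\cdot\frac{4(s^2/\beta)^2}{|B|^2},
\qquad\text{so}\qquad |B|\le5\sqrt{s^9\gamma/\beta^5}.
\]

Finally, $t$ is a decreasing function of $w_p$, with $|dt/dw_p|=t(1-t)/w_p$. Since $\bar\D_a(p)\le\frac12$ and all weights lie in $[1,2]$, we have $t\ge\frac13$. On $B$ we have $1-t\ge\beta$. The derivative is thus at least $\beta/6$ in absolute value whenever $t\in B$, and
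\[
P(t\in B)\le\frac{6|B|}{\beta\rho}\le\frac{30}\rho\sqrt{s^9\gamma/\beta^7}\le\frac\delta{ksR^2}.
\]
A union bound over the triples completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first reduce (b) and (c) to (a). In case (b), $u_c=-v_c/(ms^\kappa f(c))$ on level $\kappa$. These vectors have norm at least $\lambda/n$, mutual angles at least $\theta$ and at most $n$ coordinates. For $c\ne c'$ it follows that
\begin{equation}\label{eq:angle}
\norm{u_c-u_{c'}}_\infty\ge n^{-1/2}\norm{u_c}\sin\min\{\theta,\pi/2\}\ge\frac{\theta\lambda}{4n^{3/2}}.
\end{equation}
In case (c), $\Lambda\ge64skR/\delta$ implies $(30kR^2/\delta)^2s^{11}\le\Lambda^{11}$. So Lemma~\ref{lem:smooth} applies with $\beta=\Lambda^{-3}$ and gives margin $\rho^2\Lambda^{-32}$, except with probability $\delta$. This margin does not involve the vectors $u_c$, so the proof of Lemma~\ref{lem:features} remains valid if $ye_i$ is removed from the targets.

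Now apply Lemma~\ref{lem:features}, which fails with probability at most $\delta$. Images that are not accepted contribute at most $\epsilon_0\le\epsilon$ to the error.

Under (T1), soundness of $\phi_0$ makes the label of every accepted image a linear threshold function of at most $mD$ features. Linear programming finds a halfspace consistent with the accepted training examples. The events ``accepted and misclassified'', over all halfspaces, form a family of VC dimension at most $mD+1$. With probability $1-\delta$, a sample of size $O((mD\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ meets every such event of probability above $\epsilon$~\cite{BEHW}. The total error is then at most $2\epsilon$.

Under (T2), apply \eqref{eq:angle} on level $0$ with $\theta_0,\lambda_0$. The vectors $\bar\psi_c=u_c$ are at $\ell_\infty$-distance at least $\gamma$ from each other, so $c\mapsto\cell(\bar\psi_c)$ is injective. By item 2 of Theorem~\ref{thm:layer}, the network computes this renaming of $x^{(0)}$ on every accepted image. Except with probability $N_0\epsilon_0\le\delta$, all of $N_0$ fresh examples are accepted, and the input to CLS coincides with an independent sample from the renamed $\mathcal G_0$. On such a sample CLS fails with probability at most $\delta$. Again the total error is at most $2\epsilon$.

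The failure probabilities sum to at most $4\delta$. Each level uses $2N$ examples and $T$ steps on matrices of size polynomial in $\Lambda$, which gives the stated costs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\Lambda=\lceil256skR/(\mu_0\delta)\rceil$ and $1/\gamma=\lceil\Lambda^{32}/\rho^2\rceil$. Run the algorithm without the pooled coordinates and without $ye_i$, and stop once $\phi_0$ is built. Now $\dim\psi\le s^2D$, so the numerical hypotheses of Theorem~\ref{thm:layer} hold. Except with probability $\delta$, so does the conclusion of Lemma~\ref{lem:smooth}.

A patch frequency is a nonnegative combination of products of at most $k$ patch probabilities. The perturbation decreases each probability by a factor of at most $1+\rho$. All frequencies thus remain at least $\mu_0/3>1/\Lambda$.

We argue by induction as in Appendix~\ref{app:features}, excluding the same events, of total probability $4k/\Lambda\le\delta$. Suppose that on level $\kappa$ the word is always defined and corresponds one-to-one to the patch, as it does on level $k-1$. Then $\phi_\kappa$ is sound. Each word has probability above $1/\Lambda$, so none is omitted and every block is live. If $\kappa\ge1$, acceptance depends only on the word, so by item 1 of Theorem~\ref{thm:layer} every block is accepted. Hence $H=\C_\kappa$, and all patches in $\C_\kappa^s$ are common. Every class occurs in two of them, so by Lemma~\ref{lem:star}(i) there are no twins. The cells therefore identify the classes, which is the induction hypothesis on level $\kappa-1$. At most $2kN$ examples are used.
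\end{proof}

\end{document}
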